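# Dimension-Free Quantum Learning: Juntas, Parities and Counting Modulo Powers of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atıcı and Servedio showed that juntas can be learned from a number of quantum examples that does not depend on the number $n$ of variables. We ask which other classes can be learned in this way. We answer the question for every class that is closed under substituting literals and constants for variables. The answer depends on the oracle:

- With Fourier samples and classical queries, the learnable classes are those approximated by functions of a few parities.
- With quantum membership queries, for learners that tolerate a slightly corrupted oracle, they are those approximated by functions of a few linear forms modulo bounded integers. We give an agnostic algorithm for all such classes.
- With quantum examples, one further spectral condition is necessary and sufficient. In particular, linear congruences modulo $q$ over $\{0,1\}^n$ can be learned from $O(1)$ quantum examples if and only if $q$ is a power of two.

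The lower bounds rest on a structure theorem that needs only closure under permutations: every concept in such a class that is learnable from boundedly many quantum examples is close to a function of the Hamming weights of boundedly many blocks of variables.

## 1. Introduction

### 1.1 Motivation

A classical learner needs $\Omega(\log n)$ membership queries even to learn a single variable out of $n$. Quantum learners can escape this cost. Parities are learned with one query [6], and Atıcı and Servedio [3] learned $k$-juntas from $O(\epsilon^{-1}k\log k)$ Fourier samples and $O(2^k\log(1/\epsilon))$ classical examples. Fourier-sparse functions also have sample bounds free of $n$ [2, 23]. We call such learning *dimension-free*.

Later work has sharpened the bounds for particular classes and tasks, see e.g. [4, 23]. We consider the converse problem: **what must a class look like if it admits dimension-free learning at all?** In each example above, the target is a function of a few parities and Fourier sampling finds them. One might guess that nothing else is possible. This guess is wrong, but the exceptions can be described completely.

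We know of no earlier work on this question. The nearest concerns testing. Blais and Yoshida [9] characterized the properties testable from constantly many classical samples, and Caro, Naik and Slote [12] asked for a quantum analogue.

### 1.2 Our results

Concepts are functions $f:\{0,1\}^n\to\{-1,1\}$, and error is measured under the uniform distribution. A class is *projection-closed* if it is closed under replacing each variable by a constant, a variable or a negated variable. Unused variables may be added. Examples include $k$-juntas, $s$-term DNFs, halfspaces and degree-$d$ polynomials.

An *$M$-representation* of a concept $F$ is an expression
$$F(x)=h(x_J,L(x)),\qquad L(x)=\sum_{i\notin J}x_ic_i,$$
where $|J|\le M$ and the $c_i$ lie in an abelian group $G$ of order at most $M$. An element $c\in G$ is a *period* if $h(u,g+c)=h(u,g)$ for all $u,g$. For a function $f$ and a character $\gamma$ of $G$, put
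$$m_f(\gamma)=\mathbf E_{x_J}\Big|\mathbf E\big[f(x)\overline{\gamma(L(x))}\,\big|\,x_J\big]\Big|^2 .$$
We say that $f$ *exposes* the representation if every $c$ that is not a period has a character $\gamma$ with
$$\gamma(c)=-1\quad\text{and}\quad m_f(\gamma)\ge 1/M .$$

A query learner is *tolerant* if it still works when a sufficiently small constant fraction of the oracle's values is corrupted. Learners that use boundedly many quantum examples are automatically tolerant.

**Theorem 1.1.** *A projection-closed class $C$ is dimension-free learnable in one of the models below if and only if, for every $\epsilon>0$, there is an $M$ such that every $f\in C$ is $\epsilon$-close to a function of the corresponding kind.*

- *(a) Fourier samples with classical examples and queries: a function of $M$ parities.*
- *(b) Quantum examples: a function with an $M$-representation that $f$ exposes.*
- *(c) Tolerant quantum membership queries: a function with an $M$-representation.*

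Part (a) is easy and is included for comparison. The main work is in (b) and (c).

The criteria are simple to apply. For a finite abelian group $G$ and $h:G\to\{-1,1\}$, let $C_h$ be the projection-closed class of all concepts $h(b+\sum_i x_ic_i)$ with $b,c_i\in G$.

**Corollary 1.2.** *The class $C_h$ is always dimension-free learnable from quantum membership queries. It is so in model (a) if and only if $h(b+2c)=h(b)$ for all $b,c$. It is so from quantum examples if and only if every nonconstant sequence $k\mapsto h(b+kc)$ has nonzero correlation with $(-1)^k$. Otherwise $\Omega(\log n)$ quantum examples are needed for some constant accuracy.*

| Concepts | Fourier samples | Quantum examples | Quantum queries |
|---|---|---|---|
| $\sum c_ix_i\equiv b \pmod 2$ | yes | yes | yes |
| $\sum c_ix_i\equiv b \pmod q$, $q=4,8,16,\dots$ | no | yes | yes |
| $\sum c_ix_i\equiv b \pmod q$, $q$ not a power of two | no | no | yes |
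| $\sum c_ix_i\in\{b,b+1\} \pmod 4$ | no | no | yes |

For classes of low sensitivity we obtain a converse to the learning theorem of [3].

**Corollary 1.3.** *Let $C$ be projection-closed, and suppose its $n$-variable members have total influence $o(n)$. In each of the three models, $C$ is dimension-free learnable if and only if for every $\epsilon>0$ there is a $k$ such that every member is $\epsilon$-close to a $k$-junta.*

Our lower bounds start from the following theorem.

**Theorem 1.4.** *Let $C$ be closed under permutations of the variables, and dimension-free learnable from quantum examples or tolerant quantum membership queries. For every $\epsilon>0$ there is an $r$ such that every $f\in C$ is $\epsilon$-close to a function of the Hamming weights of $r$ blocks that partition its variables.*

All these results concern oracle calls only. We do not optimize the constants, and the values of $M$ in the lower bounds come from compactness arguments.

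### 1.3 Organization

Section 2 sets up the models and tools and proves part (a). Section 3 treats quantum membership queries, proving part (c) and Theorem 1.4. Section 4 treats quantum examples, proving part (b) and the corollaries.

## 2. Preliminaries

### 2.1 The problems and the models

Write $d(f,g)=\Pr_x[f(x)\ne g(x)]$. We use the oracles of [3]:

- $\mathsf{EX}$ returns $(x,f(x))$ for a uniform $x$, and $\mathsf{MQ}$ returns $f(x)$ for a chosen $x$.
- $\mathrm{FS}$ returns $S\subseteq[n]$ with probability $\hat f(S)^2$.
- $\mathsf{QEX}$ returns the state $2^{-n/2}\sum_x|x,f(x)\rangle$ [11].
- $\mathsf{QMQ}$ applies $|x,b\rangle\mapsto|x,bf(x)\rangle$.

A class is *dimension-free learnable* if for every $\epsilon>0$ there is a $t$ with the following property. For every $n$, some algorithm making at most $t$ calls outputs $g$ with $\mathbf E\,d(f,g)\le\epsilon$ for all $n$-variable targets $f$ in the class. Repetition and validation show that requiring success probability $2/3$ gives the same notion. Throughout, *bounded* means bounded independently of $n$ and of the target.

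A *$(t,\epsilon)$-tolerant learner* for $C$ makes at most $t$ calls to $\mathsf{QMQ}(f')$, and satisfies
$$\mathbf E\,d(f,g)\le\epsilon+t\,d(f,f')$$
for all $f\in C$ and all Boolean $f'$. We take $t\ge1$ and $\epsilon\le 1$. Part (c) asks for such a learner for every $\epsilon$. Since $t$ may be enlarged, this agrees with the informal description in Section 1.2.

### 2.2 Harmonic analysis

Norms are $L^2$ norms under the uniform distribution unless marked otherwise. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat\varphi(S)=\langle\varphi,\chi_S\rangle$. The noise operator $T_\rho$ multiplies $\hat\varphi(S)$ by $\rho^{|S|}$. A *$q$-character* is a function $\chi_c(x)=\omega^{\sum c_ix_i}$ with $\omega=e^{2\pi i/q}$ and $c\in\mathbb Z_q^n$. For $q>2$ these functions are not orthogonal on $\{0,1\}^n$.

**Fact 2.1.** *For Boolean $f$ and real $g$, we have $d(f,\operatorname{sgn}g)\le\|f-g\|^2$. If $g$ is a conditional expectation of $f$, then*
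$$d(f,\operatorname{sgn}g)=\tfrac12(1-\mathbf E|g|)\le\tfrac12\|f-g\|^2 .$$

Given $h:\{0,1\}^J\times G\to\{-1,1\}$, expand $h(u,\cdot)=\sum_\gamma\hat h_u(\gamma)\gamma$ and put $m_h(\gamma)=\mathbf E_u|\hat h_u(\gamma)|^2$. Call a sequence of linear forms $L$ *equidistributed* if the law of $L(x)$ tends to the uniform law on $G$. The Gram matrix of the functions $\gamma(L)$ then tends to the identity, so
$$\sum_\gamma m_\varphi(\gamma)\le(1+o(1))\|\varphi\|^2,\qquad m_{h(x_J,L)}(\gamma)=m_h(\gamma)+o(1). \tag{1}$$
Note also that $\varphi\mapsto m_\varphi(\gamma)^{1/2}$ is a seminorm.

### 2.3 Additional tools

**Fact 2.2 (Hypercontractivity, see [22]).** *For $0<\rho\le1$, we have $\|T_{\sqrt\rho}\,\varphi\|_{1+1/\rho}\le\|\varphi\|_2$.*

This also holds for complex $\varphi$, since $|T_\rho\varphi|\le T_\rho|\varphi|$.

**Fact 2.3 (Hybrid bound [5]).** *Run a $t$-query algorithm on an oracle $O$. Let $\mathcal D$ be the distribution of the query register, averaged over the $t$ queries. Changing $O$ on a set $Z$ changes the output distribution by at most $2t\sqrt{\mathcal D(Z)}$ in total variation.*

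**Fact 2.4.** *The trace distance between $t$ quantum examples of $f$ and $t$ of $f'$ is at most $\sqrt{2t\,d(f,f')}$. Hence a learner with $t$ quantum examples and error $\epsilon$ gives a $(\lceil t/\epsilon\rceil,2\epsilon)$-tolerant learner.*

Indeed, single examples have inner product $1-d$, and $\sqrt{2td}\le\epsilon+td/\epsilon$.

### 2.4 Fourier sampling and boosting

**Proof of Theorem 1.1(a).** Suppose $f$ is $\epsilon$-close to a function of $M$ parities. Then it has Fourier weight at most $4\epsilon$ outside some $2^M$ sets. So the sets with $\hat f(S)^2\ge\epsilon2^{-M}$ carry weight at least $1-5\epsilon$. Boundedly many Fourier samples find all of them with probability $1-\epsilon$. Estimate the coefficients of the observed sets from $\mathsf{EX}$, and output the sign of the resulting polynomial. The expected error is $O(\epsilon)$.

Conversely, all shifts $f_a(x)=f(x\oplus a)$ lie in $C$ and have the same Fourier samples. Simulate $\mathsf{EX}$ by $\mathsf{MQ}$. Fix the learner's coins and Fourier samples so that its error, averaged over $a$, is at most $\epsilon$. At most $2^t$ hypotheses remain possible. If $P$ projects onto their span, then
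$$1-4\epsilon\le\mathbf E_a\|Pf_a\|^2=\sum_S\hat f(S)^2\|P\chi_S\|^2 .$$
The numbers $\|P\chi_S\|^2$ lie in $[0,1]$ and sum to at most $2^t$. Thus some $2^t$ parities carry weight at least $1-4\epsilon$, and Fact 2.1 finishes the proof. ∎

Write $|\varphi\rangle=2^{-n/2}\sum_x\varphi(x)|x\rangle$. A *residual* is a function $r(x)=R(x,f(x))$, where $R$ is known and $|R|\le1$. Given a quantum example, we can multiply its amplitudes by $R$ using postselection, and then project the label onto the uniform state. This leaves $|r\rangle/\sqrt2$. So one example lets us *Fourier sample $r$*, obtaining $S$ with probability $|\hat r(S)|^2/2$. With two calls to $\mathsf{QMQ}$ and postselection, we can multiply the amplitude of $|x\rangle$ by $r(x)$ in any state.

Both of our algorithms use the following form of the standard energy-increment argument (compare [14]).

**Lemma 2.5.** *Fix $q,A,\epsilon,p$, put $\delta=\epsilon/(3A)$, and let $\mathcal X$ be a set of $q$-characters. Suppose a procedure makes boundedly many calls and has this guarantee: given a residual $r$ with $|\langle r,\chi\rangle|\ge\delta$ for some $\chi\in\mathcal X$, it returns with probability at least $p$ a $q$-character $\chi'$ with $|\langle r,\chi'\rangle|\ge p$.*

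*Then boundedly many calls and classical examples suffice to output $g$ with $\mathbf E\,d(f,g)\le d(f,F)+\epsilon$ for every Boolean $F=\sum_{\chi\in\mathcal X}a_\chi\chi$ with $\sum|a_\chi|\le A$.*

**Proof.** Let $g_k$ be the conditional expectation of $f$ given the characters found in the first $k$ rounds. They define at most $q^k$ cells. So boundedly many classical examples give an estimate $\tilde g_k$, constant on cells and with values in $[-1,1]$, such that $\mathbf E\|\tilde g_k-g_k\|\le\min(\delta,p,\epsilon)/4$. The next round runs the procedure on $(f-\tilde g_k)/2$.

Call this round *open* if $|\langle f-g_k,\chi\rangle|\ge3\delta$ for some $\chi\in\mathcal X$. With probability at least $p/2$, an open round finds $\chi'$ with $|\langle f-g_k,\chi'\rangle|\ge p$. In that case $\|g_{k+1}\|^2\ge\|g_k\|^2+p^2$. The norms never decrease and are at most $1$, so the expected number of open rounds is at most $2/p^3$.

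Run $T=\lceil8/(\epsilon p^3)\rceil$ rounds. Except with probability $\epsilon/4$, some round is not open, and then for the corresponding $k$,
$$\mathbf E|g_T|\ge\mathbf E|g_k|\ge\langle g_k,F\rangle\ge\langle f,F\rangle-\epsilon .$$
Fact 2.1 gives $d(f,\operatorname{sgn}g_T)\le d(f,F)+\epsilon/2$. Outputting $\operatorname{sgn}\tilde g_T$ instead costs at most $\|\tilde g_T-g_T\|$, whose expectation is at most $\epsilon/4$. ∎

## 3. Learning with quantum membership queries

### 3.1 Known results

Fourier sampling finds a parity that correlates with the oracle [1, 6]. It also finds linear forms modulo $q$ when the domain is all of $\mathbb Z_q^n$ [15]. On the Boolean cube, Hunziker and Meyer [16] recover a hidden string from one query to its Hamming distance modulo 4. Montanaro and Shao [19] learn a hidden clique from $O(1)$ edge-parity queries, which is the case $c_i\in\{0,1\}$, $b=0$ of the last row of our table.

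Our algorithm handles every modulus on the Boolean cube and assumes nothing about the oracle.

### 3.2 An agnostic learning algorithm

**Theorem 3.1.** *For all $M$ and $\epsilon$, boundedly many calls to $\mathsf{QMQ}(f)$ suffice, for an arbitrary Boolean $f$, to output $g$ with $\mathbf E\,d(f,g)\le d(f,F)+\epsilon$ for every $F$ that has an $M$-representation.*

This gives the "if" direction of Theorem 1.1(c). The algorithm queries $s$ correlated points, whose coordinatewise sum is uniform modulo $q$. They must also be independent enough for a weak correlation to survive. The next two lemmas provide these properties.

**Lemma 3.2.** *For each $q\ge2$ there are an $s$ and a distribution $\xi$ of full support on $\{0,1\}^s$ such that the bits of $z\sim\xi$ are uniform and pairwise independent, and $|z|\bmod q$ is uniform.*

**Proof.** Consider the functions $\chi_T$ with $|T|\le2$, together with $\omega^{c|z|}$ for $0<c<q$. The inner product of any two has modulus at most $\cos(\pi/q)^{s-2}$. For large $s$, their Gram matrix is therefore $I+E$, where each absolute row and column sum of $E$ is at most $1/4$.

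Inverting this matrix gives a combination $\varphi$ of these functions that has mean $1$ and is orthogonal to all the nonconstant ones. Its coefficient vector is within $\ell_1$ distance $1/3$ of that of the constant $1$, so $|\varphi-1|\le1/3$. The family is closed under conjugation, so $\xi=2^{-s}\operatorname{Re}\varphi$ works. ∎

Below, $\mathbf E_\xi$ denotes expectation over a matrix with rows $x^1,\dots,x^s$ whose columns are drawn independently from $\xi$. The next proof combines a variant of Jones's regularity lemma [17] with Mossel's replacement argument for pairwise independent distributions [20].

**Lemma 3.3.** *For every $\delta\in(0,1]$ there is a $K$ with the following property. Every $\varphi:\{0,1\}^n\to\mathbb C$ with $|\varphi|\le1$ and $|\mathbf E\varphi|\ge\delta$ has a restriction $\varphi_u$, fixing at most $K$ variables, such that*
$$\Big|\mathbf E_\xi\prod_{j=1}^s\varphi_u(x^j)\Big|\ge\tfrac12(\delta/2)^s .$$

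**Proof.** Since $\xi$ has full support, there is a $\rho\in[1/2,1)$ such that $\xi=T_\rho\xi'$ for a probability distribution $\xi'$. The bits of $\xi'$ are also uniform and pairwise independent. Put
$$I_i(\varphi)=\sum_{S\ni i}\rho^{|S|-1}|\hat\varphi(S)|^2,\qquad \Psi(\varphi)=|\mathbf E\varphi|+\frac\delta2\sum_S\rho^{|S|}|\hat\varphi(S)|^2 .$$
Then $\sum_iI_i\le1/(1-\rho)$ and $\Psi\le2$.

Fixing $x_i$ at random does not decrease the expectation of $|\mathbf E\varphi|$. It increases the expectation of the sum in $\Psi$ by exactly $(1-\rho)I_i$. So whenever $I_i>\tau$, some value of $x_i$ increases $\Psi$ by at least $\delta(1-\rho)\tau/2$. After boundedly many such steps we reach $\varphi_u$ with all $I_i\le\tau$. Since $\Psi$ has not decreased, $|\mathbf E\varphi_u|\ge\delta/2$.

Let $\psi=T_\rho\varphi_u$, so that $\mathbf E_\xi\prod_j\varphi_u(x^j)=\mathbf E_{\xi'}\prod_j\psi(x^j)$. Replace the columns one at a time by uniform columns. At column $i$, write $\psi=A+(-1)^{x_i}B$, where $A$ and $B$ do not depend on $x_i$ and have modulus at most $1$. Expand the product. Terms with at most two factors $B$ keep their expectation, by pairwise independence.

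Each row is uniform throughout this process. By Hölder's inequality, the change at column $i$ is therefore at most $2^s\mathbf E|B|^3$. With $\alpha=1+1/\rho\in(2,3]$, Fact 2.2 gives
$$\mathbf E|B|^3\le\mathbf E|B|^\alpha\le I_i(\varphi_u)^{\alpha/2}.$$
The total change is at most $2^s\tau^{\alpha/2-1}/(1-\rho)$, and the final value is $(\mathbf E\varphi_u)^s$. A sufficiently small $\tau$ gives the claim. ∎

**Proof of Theorem 3.1.** Put $q=2\cdot M!$. Expanding $h$ over $\mathbb Z_2^J\times G$ writes $F$ as a combination of $q$-characters whose coefficients have absolute sum at most $\sqrt{2^MM}$. It suffices to show that Algorithm 1 meets the hypothesis of Lemma 2.5, with $\mathcal X$ the set of all $q$-characters.

> **Algorithm 1.** Finding a character that correlates with a residual $r$.
>
> 1. Prepare $n$ columns, each in the state $\sum_z\sqrt{\xi(z)}\,|z\rangle$. Call the rows $x^1,\dots,x^s$.
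> 2. Use $2s$ queries to multiply the amplitudes by $\prod_jr(x^j)$.
> 3. Measure each column in an orthonormal basis containing the vectors $e_a=\sum_z\sqrt{\xi(z)}\,\omega^{a|z|}|z\rangle$, $a\in\mathbb Z_q$. Set $c'_i=a$ if column $i$ gives $e_a$, and $c_i'=0$ if it gives none of them.
> 4. Fourier sample $r\overline{\chi_{c'}}$ to obtain $S$. Return $\chi_{c'}\chi_S$.
>
> If a postselection fails, return the constant $1$.

The $e_a$ are orthonormal because $|z|$ is uniform modulo $q$. The output is a $q$-character because $q$ is even.

Suppose $|\langle r,\chi_c\rangle|\ge\delta$. Apply Lemma 3.3 to $\varphi=r\overline{\chi_c}$, and let $U$ be the set of fixed variables. After Step 2, consider the vector that has $e_{c_i}$ in each column $i\notin U$ and has every row equal to $u$ on $U$. Its amplitude has modulus at least
$$(\min\xi)^{K/2}\,\Big|\mathbf E_\xi\prod_j\varphi_u(x^j)\Big| .$$
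So with probability bounded away from zero, $c'$ agrees with $c$ outside $U$.

In that event, $r\overline{\chi_{c'}}$ equals $\varphi$ times a function of $x_U$ of modulus $1$. Its conditional expectation given $x_U$ thus has norm at least $\delta$. Hence some $S\subseteq U$ has a Fourier coefficient of modulus at least $\delta2^{-K/2}$. Step 4 returns this $S$ with probability at least $\delta^22^{-K-1}$. ∎

### 3.3 Lower bounds

#### 3.3.1 Classes closed under permutations

Functions with polynomially many distinct permuted copies were described in [13], and approximate partial symmetry was studied in [8]. Here the number of copies may be exponential. We first show that small symmetries of a learnable function cannot accumulate.

**Lemma 3.4.** *Let $C$ have a $(t,\epsilon)$-tolerant learner, and put $\eta(t,\epsilon)=(\epsilon/t)^7/32$. Let $\tau_1,\dots,\tau_k$ be commuting involutions of $\{0,1\}^n$, and write $f_a=f\circ\tau_1^{a_1}\cdots\tau_k^{a_k}$ for $a\in\mathbb Z_2^k$. If every $f_a$ lies in $C$ and $d(f,f\circ\tau_j)\le\eta(t,\epsilon)$ for all $j$, then*
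$$\|f-\mathbf E_af_a\|^2\le9\epsilon .$$

**Proof.** Decompose $f=\sum_{S\subseteq[k]}v_S$ into orthogonal joint eigenvectors, so that $f_a=\sum_S\chi_S(a)v_S$. Let $w_j=\sum_{\min S=j}\|v_S\|^2$. We must bound $\sum_jw_j$, which is at most $1$.

*A smoothed oracle.* Put $\lambda=32(t/\epsilon)^6$, $\beta=\epsilon/(2t)$ and $\rho_j=e^{-\lambda w_j}$. Let $\theta\in\mathbb Z_2^k$ have independent bits with $\mathbf E(-1)^{\theta_j}=\rho_j$. Define
$$\tilde f_a=\mathbf E_\theta f_{a+\theta},\qquad \Delta_j=\tilde f_a(x)-\tilde f_{a+e_j}(x).$$

Fix $a$ and $x$. For $w_j>0$, the random variables $((-1)^{\theta_j}-\rho_j)/\sqrt{1-\rho_j^2}$ are orthonormal. Their correlations with $f_{a+\theta}(x)$ are $\Delta_j\sqrt{\rho_j^{-2}-1}/2$. Bessel's inequality and $\rho_j^{-2}-1\ge2\lambda w_j$ give
$$\sum_jw_j\Delta_j^2\le2/\lambda\qquad\text{for every }a\text{ and }x. \tag{2}$$

Draw independent uniform thresholds $U_x\in[-1,1]$, and set $O_a(x)=\operatorname{sgn}((1-2\beta)\tilde f_a(x)-U_x)$. Since $\mathbf E|\theta|\le\lambda/2$,
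$$\mathbf E\,d(O_a,f_a)\le\beta+\lambda\eta(t,\epsilon)/2=\epsilon/t .$$
So the learner, run on $O_a$, has expected error at most $2\epsilon$ with respect to $f_a$.

*Neighboring oracles look alike.* Let $\delta_j$ be the total variation distance between the output laws on $O_a$ and $O_{a+e_j}$, averaged over $a$. Each value of $O_a(x)$ has probability at least $\beta$. So, conditioned on $O_a$, the two oracles differ at $x$ with probability at most $|\Delta_j|/(2\beta)$. The distribution $\mathcal D$ of Fact 2.3 depends only on $O_a$. By that fact, Jensen's inequality and (2),
$$\sum_jw_j\delta_j\le2t\left(\frac{\sqrt{2/\lambda}}{2\beta}\right)^{1/2}=\epsilon .$$

*Decoding.* Choose $a$ uniformly, and let $f_{\hat a}$ be the member of the family nearest to the hypothesis. Then $\mathbf E\,d(f_{\hat a},f_a)\le4\epsilon$. For $j\in S$, pairing $a$ with $a+e_j$ shows that $\Pr[\chi_S(\hat a)\ne\chi_S(a)]\ge(1-\delta_j)/2$. Hence
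$$4\epsilon\ge\sum_S\|v_S\|^2\Pr[\chi_S(\hat a)\ne\chi_S(a)]\ge\frac12\sum_jw_j(1-\delta_j),$$
and so $\sum_jw_j\le9\epsilon$. ∎

Next we show that few variables can play noticeably different roles. The proof adapts Bochert's argument on primitive permutation groups [10] to approximate symmetries.

**Lemma 3.5.** *Let $C$ be closed under permutations and have a $(t,\eta/32)$-tolerant learner. Let $f\in C$, and let $W$ be a set of variables with $d(f,f\circ(i\,j))>\eta$ for all distinct $i,j\in W$. Then $|W|<11\cdot4^t$.*

**Proof.** The function $\ell(\sigma)=d(f,f\circ\sigma)$ is subadditive and invariant under inversion. Every rearrangement of three bits is a rotation of them. So a 3-cycle $\sigma$ through $i$ and $j$ satisfies $\ell((i\,j))\le2\ell(\sigma)$, and all 3-cycles in $S_W$ have $\ell>\eta/2$. Let $B=\{\sigma\in S_W:\ell(\sigma)\le\eta/8\}$. No commutator of two elements of $B$ is a 3-cycle.

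Choose a smallest $D\subseteq W$ that is fixed pointwise by no nonidentity element of $B$. Suppose $|D|>|W|/2$. Then $W\setminus D$ is smaller than $D$, so some nonidentity $\sigma\in B$ is supported in $D$. Let $\sigma$ move $i$. By minimality, some nonidentity $\sigma'\in B$ fixes $D\setminus\{i\}$ pointwise, and it must move $i$. The supports of $\sigma$ and $\sigma'$ meet only in $i$, so their commutator is a 3-cycle. This is a contradiction.

Thus $U=W\setminus D$ has size $u\ge|W|/2$, and the $u!$ functions $f\circ\sigma$ with $\sigma\in S_U$ are pairwise more than $\eta/8$ apart. By Markov's inequality, the learner identifies each of them with probability at least $1/2$.

For $v,v'\in\{0,1\}^U$, let $A_{v,v'}$ project onto $x_U=v$ and then query $f$ at $x$ with $x_U$ replaced by $v'$. The oracle for $f\circ\sigma$ is $\sum_vA_{v,\sigma v}$. So the final states of the purified learner all lie in one space of dimension at most $4^{ut}$. The identification probabilities sum to at most this dimension, as in [21]. Hence $u!\le2\cdot4^{ut}$, which gives $u\le2e\cdot4^t$. ∎

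**Proof of Theorem 1.4.** By Fact 2.4 we may assume tolerant learners. Take a $(t,\epsilon)$-tolerant learner and put $\eta=\eta(t,\epsilon)/3$. Take also a $(t',\eta/32)$-tolerant learner.

Choose a maximal set $W$ as in Lemma 3.5. Assign each other variable $i$ to some $w\in W$ with $\ell((i\,w))\le\eta$. This gives fewer than $11\cdot4^{t'}$ blocks. Since $(i\,j)=(i\,w)(j\,w)(i\,w)$, every transposition within a block has $\ell\le3\eta$.

Let $Y$ be the group of permutations that preserve each block, and arrange each block in a path. Let $A$ and $B$ be generated by the transpositions along the odd and the even edges, respectively. Together they generate $Y$. Write $P_H$ for averaging over a group $H$. Lemma 3.4 gives $\|f-P_Hf\|^2\le9\epsilon$ for every conjugate $H$ of $A$ or $B$ in $Y$.

Consider $T=\mathbf E_{\sigma\in Y}\,\sigma(P_A+P_B)\sigma^{-1}$. By Schur's lemma, it acts on an irreducible representation $V$ of $Y$ as the scalar $(\dim V^A+\dim V^B)/\dim V$. If $V$ is nontrivial then $V^A\cap V^B=0$, so this scalar is at most $1$. For $v=f-P_Yf$ we obtain
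$$\|v\|^2\le2\|v\|^2-\langle v,Tv\rangle\le18\epsilon .$$
By Fact 2.1, $f$ is $9\epsilon$-close to $\operatorname{sgn}P_Yf$, which is a function of the block weights. ∎

#### 3.3.2 Classes closed under projections

Projections do not preserve closeness in general, but symmetry lets us work around this. Let $W(x)$ denote the vector of block weights.

**Observation 3.6.** *Let $C$ be projection-closed, and let $f\in C$ be $\delta$-close to $F=\phi(W)$. Let $x=\pi(y)$ be a substitution of literals and constants. If the law of $W(\pi(y))$ is within total variation distance $\alpha$ of the law of $W(x)$, then $F\circ\pi$ is $(\delta+\alpha)$-close to a member of $C$.*

**Proof.** For a random block-preserving permutation $\sigma$, the point $\sigma\pi(y)$ is within $\alpha$ of uniform. Also $F\circ\sigma\pi=F\circ\pi$. So $f\circ\sigma\pi$ works for some $\sigma$. ∎

**Proof of Theorem 1.1(c), "only if".** Fix $\epsilon\le1/2$ and a $(t,\epsilon)$-tolerant learner. Choose $\delta>0$ with $(2t+2)\delta\le\epsilon$ and $7\delta\le\eta(t,2\epsilon)$. The same learner is $(t,2\epsilon)$-tolerant for the class $C'$ of functions that are $2\delta$-close to $C$. This class is closed under negating variables.

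Suppose that for each $\nu$, some $f_\nu\in C$ is not $10\epsilon$-close to any function with a $\nu$-representation. By Theorem 1.4, $f_\nu$ is $\delta$-close to some $F=\phi(W)$ with boundedly many blocks. Pass to a subsequence on which the number of blocks is fixed, and each block size is constant or tends to infinity. Call the blocks *small* or *large* accordingly. Limits are taken as $\nu\to\infty$.

*Step 1: each large block has a bounded approximate period.* By Lemma 3.5, there is a $K$ such that any $K$ variables of a member of $C$ include two whose transposition changes it by at most $\delta$.

In a large block $b$, take disjoint groups of sizes $1,\dots,K$, and replace each group by a single variable. The law of $W$ changes by $o(1)$. By Observation 3.6, two of the new variables, from groups of sizes $k<k'$, have a transposition that changes the projected $F$ by at most $3\delta+o(1)$.

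These two variables differ with probability $1/2$. When they do, the transposition changes $W_b$ by $k_b=k'-k$, and the law of the smaller weight vector is $o(1)$-close to that of $W$. Extending $\phi$ arbitrarily outside its domain, we get
$$\Pr[\phi(W)\ne\phi(W+k_be_b)]\le6\delta+o(1). \tag{3}$$
Pass to a subsequence on which every $k_b$ is constant.

*Step 2: the approximate periods can be made exact.* Let $R$ consist of the weights of the small blocks and the residues $W_b\bmod k_b$ of the large ones. We define a new substitution $\pi$, which leaves the small blocks alone. In a large block of size $N$:

- leave $l=\lfloor N^{1/4}\rfloor$ variables free;
- form $\lfloor(N-l)/k_b^2\rfloor$ groups of size $k_b$, and replace each by one *group variable*;
- set half of the remaining variables to $0$ and half to $1$, up to rounding.

Fix the free variables. The block weight is then a constant plus $k_b$ times a binomial variable. It has mean $N/2+O(l)$ and variance $N/4+O(l)$. By the de Moivre–Laplace local limit theorem, its law is $o(1)$-close to $\mathrm{Bin}(N,1/2)$ conditioned on the same residue modulo $k_b$, uniformly in the free variables. That residue is asymptotically uniform both before and after the substitution.

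Let $\tilde F=F\circ\pi$, and let $P$ average over the group variables. The previous paragraph has two consequences. First, $\tilde F\in C'$ for large $\nu$, by Observation 3.6. Second,
$$\|P\tilde F\|^2=\|\mathbf E[F\mid R]\|^2+o(1).$$

By (3), negating any one group variable changes $\tilde F$ by at most $7\delta$ for large $\nu$. Lemma 3.4, applied to $C'$ and these negations, gives $\|\tilde F-P\tilde F\|^2\le18\epsilon$. Hence $\|F-\mathbf E[F\mid R]\|^2\le18\epsilon+o(1)$.

So $f_\nu$ is $(9\epsilon+\delta+o(1))$-close to a function of $R$. Such a function has a representation of fixed size, with $J$ the union of the small blocks and $G=\prod_b\mathbb Z_{k_b}$. This contradicts the choice of $f_\nu$. ∎

## 4. Learning from quantum examples

### 4.1 Known results

The dimension-free learners of [2, 3] use quantum examples only for Fourier sampling and as classical examples. Other measurements are known to be more powerful for some testing problems [12]. We now determine how much they add for dimension-free learning.

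The value $-1$ matters for a simple reason. In the state $|\gamma(L)\rangle$, a variable with coefficient $c$ holds the qubit $(|0\rangle+\gamma(c)|1\rangle)/\sqrt2$. Two such qubits are orthogonal exactly when $\gamma(c-c')=-1$. Any fixed nonzero overlap causes errors once there are many variables. Kuperberg's sieve [18] uses the same orthogonality to read off a bit of a hidden shift.

### 4.2 A new learning algorithm

**Proof of Theorem 1.1(b), "if".** Call $(G,H,\Gamma)$ *admissible* if $G$ is an abelian group of order at most $M$, $H$ is a subgroup, and $\Gamma$ is a set of characters such that every $c\notin H$ has $\gamma(c)=-1$ for some $\gamma\in\Gamma$. There are boundedly many such triples up to isomorphism. Put
$$\alpha_c=\bigotimes_{\gamma\in\Gamma}\frac{|0\rangle+\gamma(c)|1\rangle}{\sqrt2}.$$
If $c-c'\notin H$ then $\alpha_c\perp\alpha_{c'}$. So the spaces $V_{c+H}=\operatorname{span}\{\alpha_{c'}:c'\in c+H\}$ are mutually orthogonal.

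> **Algorithm 2.** Learning an exposed representation.
>
> **Stage 1.** For each admissible triple, repeat the following $\lceil(2M)^M\ln(1/\epsilon)\rceil$ times.
>
> 1. Try to prepare one copy of $|f\rangle$ for each $\gamma\in\Gamma$.
> 2. For each variable $i$, jointly measure its $|\Gamma|$ qubits against the spaces $V_{c+H}$. Let $c_i'\in G/H$ be the outcome, or $0$ if the outcome is their orthogonal complement.
> 3. Add $L'(x)=\sum_ix_ic'_i$ to a list.
>
> **Stage 2.** Apply Lemma 2.5 with this procedure. Choose a random listed form $L'$ and a random character $\gamma$ of its group. Fourier sample $r\,\overline{\gamma(L')}$ to obtain $S$, and return $\gamma(L')\chi_S$.

Let $f$ be $\epsilon$-close to $F=h(x_J,L)$, and suppose $f$ exposes this $M$-representation. Let $H$ be the group of periods, and let $\Gamma=\{\gamma:m_f(\gamma)\ge1/M\}$. This triple is admissible.

For this triple, the preparation succeeds with probability $2^{-|\Gamma|}$. Projecting the qubits of every $i\notin J$ onto $\alpha_{c_i}$ then leaves squared norm exactly $\prod_{\gamma\in\Gamma}m_f(\gamma)$. So each repetition has probability at least $(2M)^{-M}$ of finding $c'_i=c_i+H$ for all $i\notin J$ at once. With probability at least $1-\epsilon$, some repetition does so.

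For the resulting $L'$, the difference between $L'$ and $L\bmod H$ depends only on $x_J$. Hence $F$ is a function of $(x_J,L')$. It is therefore a combination of the functions $\gamma(L')\chi_S$, with coefficients of absolute sum at most $\sqrt{2^MM}$.

Let $\mathcal X$ consist of all $\gamma(L')\chi_S$ with $L'$ in the list. These are $q$-characters for $q=2\cdot M!$. The list is bounded, so Stage 2 meets the hypothesis of Lemma 2.5. The expected error is at most $3\epsilon$. ∎

### 4.3 Lower bounds

Fix $h:\{0,1\}^J\times G\to\{-1,1\}$, and define
$$\mu(c)=\sum_{\gamma:\ \gamma(c)=-1}m_h(\gamma).$$

**Lemma 4.1.** *Fix $t$ and a set $K\subseteq G$ with $\mu(c)\le1/t$ for all $c\in K$. Take a sequence $N\to\infty$ and equidistributed forms $L^0(z)$. For $b\in\{0,1\}^{K\times[N]}$ put*
$$L_b=L^0(z)+\sum_{c\in K}\sum_{i=1}^Nb_{c,i}\,y_{c,i}\,c,\qquad F_b(u,z,y)=h(u,L_b).$$
*Suppose that for each $N$, some algorithm using $t$ quantum examples has expected error at most $\epsilon$ on every $F_b$. Then the characters that are not identically $1$ on $K$ satisfy $\sum m_h(\gamma)\le8\epsilon$.*

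**Proof.** Fix $\zeta>0$, a character $\gamma_0$, and an element $c\in K$ with $\gamma_0(c)\ne1$. Fix all bits of $b$ except $a=(b_{c,i})_{i\le N}$, which we choose uniformly. Say that a hypothesis $g$ *hits* $a$ if $m_g(\gamma_0)\ge\zeta^2$, computed with respect to $L_b$. We will show that the learner hits $a$ with probability at most $1/2+o(1)$.

*A hypothesis hits few strings.* If $g$ hits $a$, then $|\langle g(u,\cdot),\gamma_0(L_b)\rangle|\ge\zeta$ for some $u$. For two strings $a$ at Hamming distance $D$, the functions $\gamma_0(L_b)$ have inner product of modulus $|(1+\gamma_0(c))/2|^D$. Choose a constant $D$ that makes this at most $\zeta^2/2$.

Suppose $k$ strings at pairwise distance at least $D$ are hit through the same $u$. Summing their functions with suitable phases gives $k\zeta\le\sqrt{k+k^2\zeta^2/2}$, so $k\le2/\zeta^2$. Thus $g$ hits at most $2^{|J|+1}\zeta^{-2}(N+1)^D=N^{O(1)}$ strings. If $Q_a$ is the learner's measurement operator for the event of hitting $a$, then
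$$\sum_aQ_a\preceq N^{O(1)}I. \tag{4}$$

*Expanding the examples.* With the label written in the Hadamard basis, one example is
$$\frac1{\sqrt2}|\mathbf 1\rangle|+\rangle+\frac1{\sqrt2}\sum_\gamma\big|\hat h_u(\gamma)\,\gamma(L_b)\big\rangle|-\rangle ,$$
where $\mathbf 1$ is the constant function. These terms have squared norms $1/2$ and $m_h(\gamma)/2$. They are asymptotically orthogonal, uniformly in $b$.

Expand the $t$-th tensor power into $(|G|+1)^t$ terms. Call a term *bad* if one of its factors has $\gamma(c)=-1$. The sum of the bad terms has squared norm at most $t\mu(c)/2+o(1)\le1/2+o(1)$.

Every other term has the form $\psi_a=v\otimes\bigotimes_{i\le N}\alpha_{a_i}$. Here $v$ does not depend on $a$ and $\|v\|\le1$. The vectors $\alpha_0,\alpha_1$ are unit vectors on $t$ qubits with
$$\langle\alpha_0|\alpha_1\rangle=\prod_{j=1}^t\frac{1+\gamma_j(c)}2\ne0,$$
where $\gamma_j$ is the character of the $j$-th factor (trivial for $|\mathbf 1\rangle|+\rangle$).

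Let $\Lambda$ be $|\alpha_0\rangle\langle\alpha_0|$ plus the positive part of $|\alpha_1\rangle\langle\alpha_1|-|\alpha_0\rangle\langle\alpha_0|$. It dominates both projectors, and its trace is
$$\kappa=1+\sqrt{1-|\langle\alpha_0|\alpha_1\rangle|^2}<2 .$$
Since $|\psi_a\rangle\langle\psi_a|\preceq|v\rangle\langle v|\otimes\Lambda^{\otimes N}$, inequality (4) gives
$$\mathbf E_a\langle\psi_a|Q_a|\psi_a\rangle\le N^{O(1)}(\kappa/2)^N=o(1). \tag{5}$$
The triangle inequality for the seminorm $(\mathbf E_a\|Q_a^{1/2}\psi_a\|^2)^{1/2}$ now bounds the probability of a hit by $1/2+o(1)$.

*Summing over characters.* When there is no hit, $m_{F_b-g}(\gamma_0)\ge m_h(\gamma_0)-2\zeta-o(1)$. Average over all $b$, and sum over the characters $\gamma_0$ that are not identically $1$ on $K$. By (1),
$$4\epsilon\ge\mathbf E\|F_b-g\|^2\ge\frac12\sum_{\gamma_0}m_h(\gamma_0)-2\zeta|G|-o(1).$$
Let $N\to\infty$ and then $\zeta\to0$. ∎

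The next lemma finds these hard families close to a given class.

**Lemma 4.2.** *Let $C$ be projection-closed and satisfy the condition of Theorem 1.1(c). Let $\delta>0$, and let $f_\nu$ be a sequence in $C$. Along a subsequence there are a fixed $h$, equidistributed forms $L_\nu$ and $L^0_\nu$, and integers $N_\nu\to\infty$ such that:*

- *$f_\nu$ is $\delta$-close to $h(x_J,L_\nu)$;*
- *for all $k\le N_\nu$ and $a_1,\dots,a_k\in G$, the function $h(u,L^0_\nu(z)+\sum_iy_ia_i)$ is $2\delta$-close to a member of $C$.*

**Proof.** Take $\delta$-approximations with representations of bounded size. Pass to a subsequence on which the group is fixed, and the multiplicity of each coefficient is constant or tends to infinity. Move the variables whose coefficients have constant multiplicity into $J$. Let $G$ be the group generated by the remaining coefficients, which we call *frequent*. On a further subsequence $|J|$ and $h$ are fixed. The forms $L_\nu$ are equidistributed, since $\mathbf E\gamma(L_\nu)=\prod_i(1+\gamma(c_i))/2\to0$ for $\gamma\ne1$.

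For each frequent coefficient, reserve $|G|N_\nu$ of its variables. Choose $N_\nu\to\infty$ slowly enough that $N_\nu^2$ is negligible compared with every frequent multiplicity. Let $L^0_\nu$ be the part of $L_\nu$ on the unreserved variables.

Each $a_i$ is a sum of frequent coefficients, with each used fewer than $|G|$ times. Substitute $y_i$ for a corresponding set of reserved variables, using disjoint sets for different $i$. Set the other reserved variables to $0$. Take as blocks the frequent coefficient classes and the singletons of $J$. The law of the block weights changes by $o(1)$, uniformly in the $a_i$, so Observation 3.6 applies. ∎

**Proof of Theorem 1.1(b), "only if".** By Fact 2.4 and part (c), Lemma 4.2 applies to $C$. Fix $\epsilon\le1/4$ and a learner with $t\ge1$ examples and error $\epsilon$. Choose $\delta>0$ with $2\delta+\sqrt{4t\delta}\le\epsilon$.

Suppose that for each $\nu$, some $f_\nu\in C$ is not $9\epsilon$-close to any function with a $\nu$-representation that $f_\nu$ exposes. Apply Lemma 4.2, and put $K=\{c:\mu(c)\le1/t\}$ and $N=\lfloor N_\nu/|G|\rfloor$. Each $F_b$ of Lemma 4.1 is $2\delta$-close to $C$. By Fact 2.4, the learner has error at most $2\epsilon$ on it.

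Let $H$ be the subgroup generated by $K$. By Lemma 4.1, the characters that are nontrivial on $H$ carry weight at most $16\epsilon$. Let $h'$ be the sign of the average of $h$ over cosets of $H$. By Fact 2.1, $h'$ is $8\epsilon$-close to $h$. So $f_\nu$ is $9\epsilon$-close to $h'(x_J,L_\nu)$ for large $\nu$.

If $c$ is not a period of $h'$, then $c\notin K$, and so $\mu(c)>1/t$. By (1) and the triangle inequality,
$$\Big(\sum_{\gamma(c)=-1}m_{f_\nu}(\gamma)\Big)^{1/2}\ge\frac1{\sqrt t}-2\sqrt\delta-o(1)\ge\frac1{2\sqrt t}.$$
Hence some $\gamma$ with $\gamma(c)=-1$ has $m_{f_\nu}(\gamma)\ge1/(4t|G|)$. So $f_\nu$ exposes this representation with the fixed value $M=\max(|J|,4t|G|)$, a contradiction. ∎

### 4.4 Applications

**Proof of Corollary 1.2.** The claim about quantum queries follows from Theorem 3.1.

*Fourier samples.* If $h(b+2c)=h(b)$ for all $b,c$, then $h$ factors through $G/2G$. Every member of $C_h$ is then a function of boundedly many parities.

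Otherwise, some member $h(b+|x|c)$ has the form $a_0+a_1(-1)^{|x|}$ plus boundedly many multiples of functions $\theta^{|x|}$. Here each $\theta\ne\pm1$ is a root of unity, and $a_0^2+a_1^2<1$. The Fourier coefficients of $\theta^{|x|}$ tend to $0$ uniformly. So the correlation of this member with any function of $M$ parities is at most $\sqrt{a_0^2+a_1^2}+o(1)$, and the condition in (a) fails.

*Quantum examples, upper bound.* Assume the correlation condition, and let $f\in C_h$. Choose a constant $N_0$ that is large in terms of $|G|$. Put into $J$ the variables whose coefficient occurs fewer than $N_0$ times. Let $G_0$ be generated by the other coefficients. Then $f=h_{x_J}(L)$, where each $h_u$ is a translate of $h$ restricted to $G_0$, and $L$ is nearly uniform on $G_0$.

If $c\in G_0$ is not a period, then some sequence $k\mapsto h_u(g+kc)$ is nonconstant. Its correlation with $(-1)^k$ is
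$$\frac1{2|G|}\sum_{k=1}^{2|G|}(-1)^kh_u(g+kc)=\sum_{\gamma(c)=-1}\hat h_u(\gamma)\gamma(g).$$
This is nonzero, so it has modulus at least $1/(2|G|)$. Thus some $\gamma$ with $\gamma(c)=-1$ has $|\hat h_u(\gamma)|\ge1/(2|G|^2)$. For large $N_0$ this gives $m_f(\gamma)\ge2^{-|J|}/(16|G|^4)$. Since $|J|\le N_0|G|$, the condition in (b) holds.

*Quantum examples, lower bound.* Suppose a nonconstant sequence $h(b+kc)$ has zero correlation with $(-1)^k$. Restrict $h(b+\cdot)$ to the cyclic group generated by $c$. There $\mu(c)=0$, while some nontrivial character has positive weight. Follow the proof of Lemma 4.1 with $K=\{c\}$ and with $L^0(z)=|z|c$ on $N$ variables.

Now the bad terms vanish. The other terms have $|\langle\alpha_0|\alpha_1\rangle|\ge|G|^{-t}$. By (5), the probability of a hit is at most
$$(|G|+1)^{2t}\,N^{O(1)}\big(1-|G|^{-2t}/4\big)^N .$$
This tends to $0$ when $t$ is at most a small constant times $\log N$. The last step of that proof then bounds the error below by a positive constant. ∎

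For the table, take $h$ to mark the point $0\in\mathbb Z_q$. A nonconstant sequence meets $0$ exactly once in each period. So it correlates with $(-1)^k$ exactly when $c$ has even order. Every nonzero $c$ has even order if and only if $q$ is a power of two. In the last row, the sequence $+,+,-,-,\dots$ is orthogonal to $(-1)^k$.

The last example uses only the coefficients $0$ and $1$. It therefore shows that hidden cliques of unknown size need unboundedly many quantum examples. (The summary table in the arXiv version of [19] appears to list $O(1)$ for copies of clique graph states as well as for parity queries. Our bound is consistent only with the query entry.)

**Proof of Corollary 1.3.** Approximation by juntas is sufficient by part (a), whose algorithm can be simulated in the other two models.

Conversely, learnability in any of the three models implies the condition in (c). Suppose that for some $\delta>0$ and every $\nu$, some $f_\nu\in C$ is $10\delta$-far from all $\nu$-juntas. Apply Lemma 4.2. Then $h$ is at least $9\delta$-far from every function of $u$ alone. By Fact 2.1,
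$$\Pr_{u,g,c}[h(u,g)\ne h(u,g+c)]=\tfrac12\|h-\mathbf E_gh\|^2\ge9\delta .$$
Fix a $c$ that attains this bound. The function $h(u,L^0_\nu(z)+(y_1+\dots+y_{N_\nu})c)$ is $2\delta$-close to a member of $C$. In that member, each $y_i$ has influence at least $5\delta-o(1)$. Some way of fixing $u$ and $z$ then gives a member of $C$ on $N_\nu$ variables with total influence at least $4\delta N_\nu$. This contradicts the hypothesis. ∎

## 5. Conclusion

For projection-closed classes, dimension-free learning in our three models comes from a few individual variables together with a few modular counts. Fourier sampling recovers counts modulo 2. Quantum examples recover the counts that the target's own spectrum exposes, and quantum queries recover all of them.

Two questions remain. First, the lower bound in Theorem 1.1(c) uses tolerance, in Lemma 3.4, to stop the learner from reading a description of the target off a negligible set of inputs. We do not know whether the characterization holds without this assumption. Second, it would be useful to have explicit bounds relating the size of a representation to the number of oracle calls.
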